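# Sharp limits on selective and irregular activity in heterogeneous networks of monotone neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced state of current-based neurons with $K$ inputs breaks down when the relative spread $\sigma$ of in-degrees exceeds $1/\sqrt K$. Mean field theory for conductance-based neurons with instantaneous synapses raises this tolerance to $1/\log K$. We prove that these two scales are the limits of a whole class of models. The class consists of all neurons whose response grows with excitation and falls with inhibition, with independent inputs and separately varying in-degrees. Synapses must be unreliable, and must either saturate with non-vanishing probability or have finitely many time courses, none of them rare. If influence is shared among $K$ synapses, selectivity to the input pattern vanishes for $\sigma\gg1/\sqrt K$, and input-driven variability vanishes for $\sigma\gg1/\log K$. However influence is shared, $O(1/\sigma^2)$ adaptively chosen synapses suffice to reproduce the firing probability to any fixed accuracy, and $e^{O(1/\sigma)}$ suffice to reproduce single responses. In randomly wired recurrent networks of finite-state neurons, these conclusions hold for all non-degenerate activity patterns at once. Both scales are attained. In particular, a network of asynchronously updated binary neurons, with $O(\log K)$ conductance-based synapses on each dendritic branch, reaches an asynchronous irregular state at $\sigma\sim1/\log K$ without fine tuning.

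## I. Introduction

A cortical neuron pools thousands of inputs, yet its spikes are hard to predict [1] and its rate depends on which inputs are active. The balanced state model accounts for both facts. When excitation and inhibition cancel on average, small differences in the input decide whether a cell fires [2,3], and even random wiring produces selective responses [4,5]. The same cancellation makes the model fragile. If the number of inputs varies between cells by a relative amount $\sigma\gg1/\sqrt K$, as anatomical data indicate, most neurons fall silent or fire regularly [6].

Sanzeni, Histed and Brunel [7] found that this conclusion depends on biophysics. In their mean field analysis, conductance-based neurons with instantaneous synapses of strength $1/\log K$ tolerate $\sigma\sim1/\log K$. With a fixed synaptic time constant, the tolerance returns to $1/\sqrt K$ at strong coupling. Later work has sought the missing fluctuations in input synchrony [8,9] and in dendritic morphology [10]. Each of these studies treats a specific neuron model. They leave open how robust a neuron can be in principle, and what robustness costs.

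Here we answer both questions without choosing a membrane equation. We assume that the response is monotone, that inputs are independent, and that synapses and in-degrees are non-degenerate in the sense of Sec. II. For neurons whose influence is shared among $K$ synapses, we show that irregular firing cannot tolerate more than $1/\log K$. Any tolerance beyond $1/\sqrt K$ costs all the selectivity that random wiring provides. We then treat arbitrary distributions of influence, and recurrent networks of finite-state neurons. Finally, we construct a network of binary neurons with dendritic branches that reaches the limit $1/\log K$.

Our tools come from the analysis of Boolean functions. For binary synapses, the single neuron inequalities in Eq. (3) follow from theorems on sharp thresholds [11,12] and noise sensitivity [13,14]. To treat conductances in continuous time, we adapt a decoupling argument of Talagrand [15] and the pathwise method of Eldan and Gross [16]. The second bound in Theorem 2 is close to results of Friedgut [17] and Hatami [18], and our procedure for choosing synapses follows [18,19]. The dendritic neuron is a conductance-based form of the tribes function of Ben-Or and Linial [20]. Dendritic spikes were proposed as a source of irregularity in [21], and independent branches as a model of pyramidal cells in [22]. To our knowledge, the model-independent limits on heterogeneity, their extension to recurrent networks, and their dynamical attainment are new.

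## II. Models of synapses, neurons and networks

**Synaptic inputs.** A neuron has finitely many synaptic sites $j$, each of class $X$ (external and excitatory), $E$ or $I$. A site of class $A$ is occupied with probability $q_A$, so that $q=(q_X,q_E,q_I)$ sets the in-degrees. The input $\xi_j$ is either "vacant" or the activity of the presynaptic partner during a fixed time window. Random transmission converts $\xi_j$ into a conductance *trace* $y_j$. This is a nonnegative function of time, equal to zero at vacant sites.

Given $q$, the pairs $(\xi_j,y_j)$ are independent. Their laws may differ between sites, and they depend on $q$ only through occupancy.

**Neuronal response.** A response is a measurable function $f(y)\in[0,1]$ that does not depend on $q$. The main example is the indicator of a spike in the window. Values between 0 and 1 describe intrinsic noise. We make three assumptions, in which $p\in(0,1/2]$ is a constant.

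- **(H1) Monotonicity.** Increasing an excitatory trace never lowers $f$, and increasing an inhibitory trace never raises it.
- **(H2) Non-degenerate synapses.** Transmission can fail: $P(y_j=0\mid\xi_j)\ge p$. Each site also has a set of nonzero *reference traces*, each of probability at least $p$ for all $q$ considered, such that every possible nonzero trace lies below one of them.
- **(H3) Heterogeneity.** The vector $q$ is random, and each component has conditional density at most $1/\sigma$ given the other two.

Assumption (H1) covers the event that the soma reaches threshold by a given time, from a given initial state, in compartmental models with conductance-based synapses. Morphology and weights are arbitrary, and instantaneous voltage-dependent currents such as NMDA currents are allowed, provided voltages stay between the reversal potentials $E_I$ and $E_E$. This follows from the comparison theorem for cooperative differential equations [23].

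The second part of (H2) covers two cases. A synapse in continuous time may stay saturated throughout the window with probability at least $p$, and then one reference trace suffices. Alternatively, time may have finite resolution, with every possible trace having probability at least $p$.

For (H3), one may think of independent $q_A$, uniform on intervals of length $\sigma$. With $K$ sites per class and $\sigma\ge1/\sqrt K$, the coefficient of variation of the in-degree is then of order $\sigma$. Note that (H3) forces $\sigma\le1$.

**Selectivity, variability and gain.** Define

$$
\varphi(\xi)=E[f\mid\xi],\qquad \Phi(q)=E[f\mid q],\qquad S(q)=\mathrm{Var}(\varphi\mid q),\qquad U(q)=\mathrm{Var}(f\mid q).
$$

The *selectivity* $S$ measures how much the trial-averaged response depends on the presynaptic pattern. The *variability* $U$ measures how unpredictable a single response is. For a neuron without intrinsic noise, $U=\Phi(1-\Phi)$. Averages over $q$ are written $\langle\cdot\rangle$.

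The efficacy $e_j$ of a site is the absolute difference between the mean responses when it is occupied and when it is vacant. By (H1) and the Margulis–Russo formula [24], efficacies add up to the *gain*

$$
\Gamma(q)=\sum_je_j=\sum_A\left|\frac{\partial\Phi}{\partial q_A}\right| .\tag{1}
$$

We say that the neuron is *spread over $K$ sites* if $e_j\le\Gamma/K$ for all $j$ and $q$, where $K\ge2$. This holds, for example, when each class has $K$ sites that are equivalent under symmetries of the cell and of its input.

**Conductance-based branches.** Our examples have $B$ electrically independent branches, each with $n$ sites of every class, so that $K=nB$. A partner of class $A$ is active with probability $m_A$, and an active partner opens its synapse with probability $r\in(0,1)$. A branch with $k_A$ open synapses of class $A$ has the quasi-static voltage

$$
V=\frac{E_L+a(k_X+k_E)E_E+ag\,k_IE_I}{1+a(k_X+k_E)+ag\,k_I}.
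$$

Here $a$ and $ag$ are the excitatory and inhibitory conductances in units of the leak, and $E_L$ is the leak potential. The neuron responds, $f=1$, if some branch exceeds a threshold $\theta\in(E_I,E_E)$. For a branch, this means

$$
k_X+k_E-\kappa k_I>d,\qquad \kappa=g\,\frac{\theta-E_I}{E_E-\theta},\qquad d=\frac{\theta-E_L}{a(E_E-\theta)} .\tag{2}
$$

Otherwise $f=0$. This neuron is monotone and spread over $K$ sites. The case $B=1$ is a point neuron.

**Networks.** There are three populations $X,E,I$ of $N$ units each. Every $E$ or $I$ neuron $i$ independently draws a vector $q_i$ satisfying (H3), and then its occupied sites. Each occupied site receives an independent, uniformly chosen partner in the corresponding population. This wiring is then frozen.

Each unit has $M\ge2$ possible states. A state may encode recent spikes, refractoriness, adaptation or an adjustable threshold. The input at a site is the state of its partner. The response $f$ may depend on the neuron's population and on its own state, and must satisfy (H1) in each case.

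A *pattern* $x$ assigns a state to all $3N$ units. It is *non-degenerate* if (H2) holds when partners are drawn uniformly from $x$.

Throughout, $C$ and $\gamma$ denote positive constants that depend only on $p$.

## III. Gain and robustness of a single neuron with many inputs

We first ask how sensitive a neuron must be to its in-degrees in order to be selective or variable.

**Theorem 1.** *Assume (H1) and (H2), and let the neuron be spread over $K$ sites. For each $q$,*

$$
S\le C\left(\frac{\Gamma^2}{K}\right)^{\gamma},\qquad U\le\frac{C\,\Gamma}{\log K}.\tag{3}
$$

*If (H3) also holds, then*

$$
\langle S\rangle\le\varepsilon_1(K):=\frac{C}{(\sigma^2K)^{\gamma}},\qquad
\langle U\rangle\le\varepsilon_2(K):=\frac{C}{\sigma\log K}.\tag{4}
$$

The proof is in Appendices A and B. By Eq. (3), selectivity requires a gain of order at least $\sqrt K$, and variability requires a gain of order at least $\log K$. A monotone function with values in $[0,1]$ can be that steep only over a narrow range of $q$. Heterogeneity places most neurons outside this range, which gives Eq. (4).

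The theorem also constrains spike timing. Take a neuron with equivalent sites and no intrinsic noise, and apply Eq. (4) to the events that its first spike occurs before time $t$. Integration over $t$ shows that the first-spike times in two independent trials, capped at the window length $T$, differ on average by at most $2T\varepsilon_2(K)$. For $\sigma\gg1/\log K$, the in-degrees and the input statistics therefore fix the spike time.

## IV. Number of synapses that can shape the response

Real synapses differ in strength and location, so we now drop the assumption that influence is shared evenly.

A *reduced neuron of depth $D$* inspects at most $D$ traces on each trial and returns a value $h\in[0,1]$. It chooses each site using $q$ and the traces it has already seen. Its firing probability is $\varphi^h=E[h\mid\xi,q]$.

**Theorem 2.** *Assume (H1)–(H3). For every integer $D\ge2$ there is a reduced neuron of depth $D$, determined by $f$ and by the laws of $q$ and of the inputs, such that*

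$$
\big\langle E[(\varphi-\varphi^h)^2\mid q]\big\rangle\le\varepsilon_1(D),\qquad
\big\langle E[(f-h)^2\mid q]\big\rangle\le\varepsilon_2(D).\tag{5}
$$

The total number of synapses does not appear. At any fixed accuracy, $O(1/\sigma^2)$ synapses per trial reproduce the tuning of the cell, and $e^{O(1/\sigma)}$ reproduce its individual responses. None of the scales in Theorems 1 and 2 can be improved.

**Proposition 1.** *There are constants $c,p>0$ and, for arbitrarily small $\sigma$, neurons of the form (2) that satisfy (H1)–(H3) and have the following properties.*

1. *One has $B=1$, $K=1/\sigma^2$ and $\langle S\rangle\ge c$. The first error in Eq. (5) is at least $c$ for every reduced neuron with $D\le c/\sigma^2$.*
2. *The other has $\log K$ of order $1/\sigma$ and $\langle U\rangle\ge c$. The second error in Eq. (5) is at least $c$ for every reduced neuron with $D\le e^{c/\sigma}$.*

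Theorem 2 and the first example are treated in Appendix B, and the second example in Appendix D.

## V. Effects of heterogeneity in recurrent networks

In a recurrent network, activity is produced by the wiring and is correlated with it. The dynamics could therefore settle on special patterns to which Theorems 1 and 2 do not apply. We rule this out by treating all non-degenerate patterns simultaneously.

For a given wiring, let $\varphi_i(x)$ and $U_i(x)$ be the mean and variance, over transmission noise, of the response of neuron $i$ to the pattern $x$. Let $\Phi_i(x)$ be the average of $\varphi_i(x)$ over the wiring at fixed $q_i$. It depends only on the neuron's population, its own state, $q_i$, and the frequencies of the states in the three populations.

**Theorem 3.** *Consider the network of Sec. II, for any $N$. Suppose that the neurons are spread over $K$ sites for every non-degenerate pattern. With probability at least $1-e^{-N}$ over the wiring, every non-degenerate pattern $x$ satisfies*

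$$
\frac1{2N}\sum_i\big(\varphi_i(x)-\Phi_i(x)\big)^2\le\frac{5\log M}{\log(1/\varepsilon_1(K))},\qquad
\frac1{2N}\sum_iU_i(x)\le\frac{5\log M}{\log(1/\varepsilon_2(K))}.\tag{6}
$$

*Each bound is asserted when the corresponding $\varepsilon$ is below 1. Without the spread assumption, the same statement holds with $D$ in place of $K$, and with the summands replaced by $(\varphi_i-\varphi_i^h)^2$ and by the noise average of $(f-h)^2$, where $h$ is the reduced neuron of Theorem 2.*

The proof is in Appendix C. The quantity $\varphi_i(x)$ is the response when the network is clamped at $x$. It is also the actual firing probability in any dynamics that draws transmission noise afresh at each update. For such dynamics, Eq. (6) holds at every time at which the pattern is non-degenerate, whatever the stimulus and the initial condition.

For fixed $M$, and neurons spread over $K$ sites, the theorem has two consequences.

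- If $\sigma\sqrt K\to\infty$, the identity of a neuron's partners becomes irrelevant. Consider two non-degenerate patterns with the same population frequencies. Apart from $o(N)$ exceptions, a neuron whose own state is the same in both responds to them with asymptotically equal probabilities.
- If $\sigma\log K\to\infty$, synaptic noise no longer affects the responses of all but $o(N)$ neurons.

The factor $\log M$ measures what homeostasis must supply to escape these conclusions. A neuron may store in its state a parameter that has been tuned to its wiring by an arbitrary process. By Eq. (6), selectivity of order one then requires $\log M\gtrsim\log(\sigma^2K)$. This is the order of the number of bits needed to store a threshold with range $\sigma K$ to precision $\sqrt K$.

## VI. Robust irregular activity in networks of neurons with active dendrites

We now show that recurrent dynamics can reach the limit $1/\log K$ without tuning. We use the neuron of Eq. (2) with

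$$
B=\lceil e^{\alpha n}\rceil,\qquad q_A=\bar q\,(1+z_A/n).\tag{7}
$$

The $z_A$ are independent, with a fixed bounded density of bounded support. Thus $n\sim\alpha^{-1}\log K$, and $\sigma$ is of order $1/\log K$.

Neurons are binary and are updated asynchronously, as in [3]. Each $E$ or $I$ neuron has an independent Poisson clock of rate $1/\tau_S$. When its clock rings, transmission is sampled afresh and the neuron takes the state $f$. An update with outcome 1 is a spike, and it keeps the neuron active for a time of mean $\tau_S$. The external units are frozen, with a fraction tending to $m_X$ active. We write $m_E(t)$ and $m_I(t)$ for the active fractions of the other two populations.

Set $u_A=\bar q\,r\,m_A$, and let $H(v\|u)$ be the relative entropy between Bernoulli laws with means $v$ and $u$. The exponential cost of bringing one branch to threshold is

$$
J(m_E,m_I)=\min\Big\{\sum_AH(v_A\|u_A):\ v\in[0,1]^3,\ v_X+v_E\ge\kappa v_I\Big\}.\tag{8}
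$$

**Theorem 4.** *Fix $a>0$, $\bar q,r\in(0,1)$, $m_X\in(0,1]$, $\kappa>1+m_X$ and $0<\alpha<J(1,1)$. Then $J(m^*,m^*)=\alpha$ has a unique solution $m^*\in(0,1)$.*

*Let $n\to\infty$ with $N\ge K$. Start from any states, possibly depending on the wiring, for which $m_E(0)$ and $m_I(0)$ tend to a common value $m_0\in(0,1)$. There are $t_0<\infty$, $\zeta^*\in\mathbb R$ and $\beta\in\mathbb R^3$ such that the following hold for all $t_0<t_1<T$.*

1. *The activities $m_E(t)$ and $m_I(t)$ converge to $m^*$ in probability, uniformly on $[t_1,T]$.*
2. *The spike trains can be coupled to Poisson processes, independent given the wiring, with rates $F(z_i)/\tau_S$, where*

$$
F(z)=1-\exp\!\big(-e^{\zeta^*+\beta\cdot z}\big).\tag{9}
$$

*Under this coupling, the expected fraction of neurons whose spike train differs from its Poisson process on $[t_1,T]$ tends to zero.*

The proof is in Appendix D. Since $z$ is bounded, $F$ stays away from both 0 and 1. The outcome of each update is therefore uncertain, and the irregularity is not merely inherited from the clocks. At low rates, $\log F$ is approximately linear in the in-degrees, which is the relation behind the lognormal rate distribution of [7].

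The conditions on the parameters are inequalities, and neither $a$ nor $\tau_S$ is scaled with $K$. The logarithm enters through the number of synapses per branch. Because $J(m^*,m^*)>0$, the voltage produced by the mean conductances stays a fixed distance below threshold, and spikes are caused by rare excursions of single branches.

## VII. Discussion

We have identified the scales $1/\sqrt K$ and $1/\log K$ as the limits, for selectivity and for variability respectively, of all neurons that satisfy (H1)–(H3) and are spread over $K$ sites. Table I collects the results.

| Heterogeneity | Selectivity to the input pattern | Input-driven variability |
|---|---|---|
| $\sigma\sim1/\sqrt K$ | Attained by a point neuron | Attained by a point neuron |
| $1/\sqrt K\ll\sigma\lesssim1/\log K$ | Vanishes | Attained at $\sigma\sim1/\log K$ by active dendrites |
| $\sigma\gg1/\log K$ | Vanishes | Vanishes |

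**Table I.** Behavior for large $K$ under (H1)–(H3), with $p$ fixed, for neurons spread over $K$ sites.

The instantaneous synapses of [7] do not satisfy (H2), so our theorems do not apply to that model directly. The mechanisms are nevertheless related, at a heuristic level. That neuron tests about $K/\log K$ short time windows per unit time, each containing about $\log K$ inputs. Ours tests about $K/\log K$ branches, each containing about $\log K$ inputs. Moving the tests from time to space removes the need for fast synapses. We have proved this for binary neurons with quasi-static, independent branches, and not for integrate-and-fire dynamics on a connected tree.

None of (H1)–(H3) can simply be dropped. Without (H1), the parity of the number of open synapses remains variable at any heterogeneity. Without (H2), so does a neuron that fires whenever one of its excitatory sites shows an exceptionally large trace of probability $1/K$. Without (H3), a point neuron can stay balanced because its three in-degrees vary in exact proportion.

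The results also leave room for other sources of selectivity and irregularity. Structured wiring is not covered. Intrinsic noise and population-wide fluctuations [8,9] can make firing irregular at any $\sigma$, and in Theorem 3 the latter appear as changes of $\Phi_i(x)$ in time. Our constants deteriorate as $p$ decreases, so the theorems describe scaling and do not give numerical bounds for cortical cells.

Within these limits, the problem raised in [6] is not peculiar to current-based neurons. If cortical heterogeneity is well above $1/\sqrt K$, no fixed monotone nonlinearity lets thousands of comparable, randomly chosen inputs generate tuning. Tuning must then rest on structured wiring, on a small number of influential synapses, or on a matching of excitation and inhibition in each cell. There is experimental evidence for each of these [25,26].

## Appendix A: Calculations for functions of independent variables

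Let $y_1,y_2,\dots$ be finitely many independent variables. Let $\chi_j=\chi_j(y_j)$ satisfy $E\chi_j=0$ and $|\chi_j|\le L$, with $L\ge1$. Write $E_j$ for the average over $y_j$ alone. We call $f$, with values in $[0,1]$, *regular* if

$$
|f(y)-f(y')|\le E_j[f\chi_j](y)\quad\text{whenever $y$ and $y'$ differ only at $j$.}\tag{A1}
$$

Fixing some variables, or averaging over them, preserves regularity in the others. Set

$$
I_j=E[f\chi_j]\ge0,\qquad G=\sum_jI_j,\qquad W=\sum_jI_j^2 .
$$

The $\chi_j$ are orthogonal, so Bessel's inequality gives

$$
W\le L^2\,\mathrm{Var}f\le L^2/4.\tag{A2}
$$

### 1. Effect of fixing one variable

Let $I_j^i(v)$ be the value of $I_j$ after $y_i$ is fixed to $v$. Its mean over $v$ is $I_j$.

**Lemma 1.** *If $f$ is regular, then $\sum_{i\ne j}\mathrm{Var}\,I^i_j(y_i)\le8L^2W\log(L^2/W)$.*

*Proof.* Split the indices into two sets $\mathcal A$ and $\mathcal B$. For $i\in\mathcal A$, define

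$$
\psi_i=E[f\chi_i\mid y_{\mathcal B}],\qquad \psi_{i,v}=E[f\mid y_{\mathcal B},y_i=v]-E[f\mid y_{\mathcal B}].
$$

By Eq. (A1), $|\psi_{i,v}|\le\psi_i$. Also $E\psi_i=I_i$. Put $s_i=E\psi_i^2$. Applying Eq. (A2) at fixed $y_{\mathcal B}$ gives $\sum_{i\in\mathcal A}s_i\le L^2/4$.

Fix $i$ and $v$. For $j\in\mathcal B$, let $c_j=I^i_j(v)-I_j=E[\psi_{i,v}\chi_j]$, and set $Z=\sum_{j\in\mathcal B}c_j\chi_j$. Then

$$
|c|^2=E[\psi_{i,v}Z]\le E[\psi_i|Z|].
$$

If $I_i=0$, this forces $c=0$. Otherwise $\psi_i/I_i$ is a probability density. Hoeffding's lemma gives $Ee^{\lambda|Z|}\le2e^{\lambda^2L^2|c|^2/2}$ for $\lambda>0$. The entropy inequality and Jensen's inequality then give

$$
\frac{\lambda|c|^2}{I_i}\le\log Ee^{\lambda|Z|}+E\Big[\frac{\psi_i}{I_i}\log\frac{\psi_i}{I_i}\Big]
\le\frac{\lambda^2L^2|c|^2}{2}+\log\frac{2s_i}{I_i^2}.
$$

Taking $\lambda=1/(L^2I_i)$ yields $|c|^2\le2L^2I_i^2\log(2s_i/I_i^2)$.

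We average over $v$ and sum over $i$. With $W_{\mathcal A}=\sum_{i\in\mathcal A}I_i^2$, the log-sum inequality gives

$$
\sum_{i\in\mathcal A,\,j\in\mathcal B}\mathrm{Var}\,I^i_j\le2L^2W_{\mathcal A}\log\frac{L^2}{W_{\mathcal A}}\le2L^2W\log\frac{L^2}{W}.
$$

The last step uses Eq. (A2) and the fact that $w\log(L^2/w)$ increases on $[0,L^2/4]$. Finally, choose the split uniformly at random. Each ordered pair $(i,j)$ is counted with probability $1/4$. ∎

### 2. Effect of revealing a fraction of the variables

Let $f=\sum_Qf_Q$ be the orthogonal (Hoeffding) decomposition, indexed by sets $Q$ of variables [27]. Define

$$
R(\rho)=\sum_{Q\ne\emptyset}\rho^{|Q|}\,Ef_Q^2 .
$$

If each variable is revealed independently with probability $\rho$, then $R(\rho)$ is the variance of the conditional mean of $f$. Put $\Lambda=\log(24L^2)$.

**Lemma 2.** *If $f$ is regular, then $R(e^{-\Lambda})\le\sqrt W$.*

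*Proof.* If $W=0$, Eq. (A1) makes $f$ almost surely constant, so assume $W>0$. Reveal the variables at independent exponential times of mean 1. Let $W_t$ be the value of $W$ for the function of the variables still hidden at time $t$, and let $w(t)=EW_t>0$.

When $y_i$ is revealed, the term $I_i^2$ disappears. Each remaining term $I_j^2$ increases on average by $\mathrm{Var}\,I_j^i$. Lemma 1 and concavity therefore give

$$
w'\le8L^2\,w\log(L^2/w).
$$

Hence $\log(L^2/w(t))\ge e^{-8L^2t}\log(L^2/W)$. For $t\le t_*:=\log2/(8L^2)$, this implies $w(t)\le L\sqrt W$.

By Eq. (A1), revealing $y_i$ moves the conditional mean of $f$ within an interval whose length is at most the current value of $I_i$. Its variance thus grows at rate at most $w/4$, and

$$
R(1-e^{-t_*})\le t_*L\sqrt W/4\le\sqrt W .
$$

The claim follows because $R$ is increasing and $1-e^{-t_*}\ge t_*/2\ge e^{-\Lambda}$. ∎

### 3. Bounds on variances

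**Lemma 3.** *If $f$ is regular, then for every real $\ell>0$,*

$$
\mathrm{Var}f\le e^{\Lambda\ell}\sqrt W+\frac{G}{4\ell}.\tag{A3}
$$

*If, in addition, the pairs $(\xi_j,y_j)$ are independent and $P(y_j=0\mid\xi_j)\ge p$, then*

$$
\mathrm{Var}\,E[f\mid\xi]\le W^{p/(2\Lambda)}.\tag{A4}
$$

*Proof.* The sets with $1\le|Q|\le\ell$ contribute at most $e^{\Lambda\ell}R(e^{-\Lambda})$ to $\mathrm{Var}f$. As a function of $y_j$ alone, $f$ has a range of length at most $\min(1,E_j[f\chi_j])$. Therefore

$$
\sum_Q|Q|\,Ef_Q^2=\sum_jE(f-E_jf)^2\le G/4 ,
$$

and the sets with $|Q|>\ell$ contribute at most $G/(4\ell)$. With Lemma 2, this proves Eq. (A3).

For Eq. (A4), write the conditional law of $y_j$ as $p\,\delta_0+(1-p)\nu_{\xi_j}$, and let $\nu=E\,\nu_{\xi_j}$. For any square-integrable $\psi$,

$$
\mathrm{Var}\,E[\psi(y_j)\mid\xi_j]\le(1-p)^2\,\mathrm{Var}_\nu\psi\le(1-p)\,\mathrm{Var}\,\psi(y_j).
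$$

Conditioning on $\xi_j$ thus has squared norm at most $1-p$ on centered functions. As in [28], we take tensor products. The functions $E[f_Q\mid\xi]$ are orthogonal, with squared norms at most $(1-p)^{|Q|}Ef_Q^2$. Hölder's inequality and $\mathrm{Var}f\le1$ give

$$
\mathrm{Var}\,E[f\mid\xi]\le R(1-p)\le R(e^{-p})\le R(e^{-\Lambda})^{p/\Lambda}.
$$

Lemma 2 completes the proof. ∎

## Appendix B: Calculations for single neurons

### 1. Proof of Theorem 1

Fix $q$. For each site define

$$
\chi_j=\pm\sum_\omega\left(\frac{\mathbf 1\{y_j=\omega\}}{P(y_j=\omega)}-\frac{\mathbf 1\{y_j=0\}}{P(y_j=0)}\right).
$$

The sum runs over reference traces, and the sign is negative for inhibitory sites. There are at most $1/p$ reference traces, so $|\chi_j|\le L:=p^{-2}$. By (H1),

$$
E_j[f\chi_j]=\sum_\omega\big|f(y_j=\omega)-f(y_j=0)\big| ,
$$

with the other traces held fixed. By (H1) and (H2), each value of $f$ lies between $f(y_j=0)$ and some $f(y_j=\omega)$, always on the same side of $f(y_j=0)$. Hence $f$ is regular.

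An occupied site produces each reference trace with probability at least $p$, and all traces shift the response in the same direction. So $e_j\ge pI_j$, and

$$
G\le\Gamma/p.\tag{B1}
$$

If the neuron is spread over $K$ sites, we also have $W\le p^{-2}\sum_je_j^2\le\Gamma^2/(p^2K)$.

Set $\gamma=p/(4\Lambda)$. Equation (A4) gives $S\le W^{2\gamma}$. Since $S\le1$, it follows that $S\le W^\gamma$, which is the first bound in Eq. (3). Equation (A3) with $\ell=\log K/(4\Lambda)$ gives

$$
U\le\frac\Gamma p\Big(K^{-1/4}+\frac{\Lambda}{\log K}\Big),
$$

which is the second.

The polynomial $\Phi$ is monotone in each $q_A\in[0,1]$ and takes values in $[0,1]$. Therefore $\int_0^1|\partial\Phi/\partial q_A|\,dq_A\le1$. By (H3),

$$
\langle\Gamma\rangle\le3/\sigma.\tag{B2}
$$

Equation (4) follows by averaging Eq. (3), using Jensen's inequality and $2\gamma\le1$. ∎

### 2. Proof of Theorem 2

At each step, inspect the site with the largest value of $I_j$, computed given $q$ and the traces already inspected. Break ties by index. Let $\mathcal F_k$ be the information available after $k$ steps, including $q$. Let $G_k$, $W_k$ and $b_k$ be the values of $G$, $W$ and $\max_jI_j$ for the remaining function. They are zero if no site remains. Given $\mathcal F_k$, the uninspected pairs $(\xi_j,y_j)$ are independent and keep their laws. In this proof, expectations include the average over $q$.

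The quantities $I_j$ of uninspected sites are preserved in mean at each step. So $EG_k\le EG_0\le3/(p\sigma)$, by Eqs. (B1) and (B2).

By the Cauchy–Schwarz inequality, step $k+1$ of the martingale $E[f\mid\mathcal F_k]$ has conditional variance at least $b_k^2/L^2$. The total variance is at most $1/4$. Hence there is a deterministic $k<D$ with $Eb_k^2\le L^2/(4D)$. Since $W_k\le b_kG_k$,

$$
E\sqrt{W_k}\le\sqrt{Eb_k\;EG_k}\le C(\sigma^2D)^{-1/4}.\tag{B3}
$$

Take $h=E[f\mid\mathcal F_k]$. We have $\varphi-\varphi^h=E[f-h\mid\xi,q]$. Jensen's inequality and Eq. (A4), applied given $\mathcal F_k$, yield

$$
E(\varphi-\varphi^h)^2\le E\big(E[f-h\mid\xi,\mathcal F_k]\big)^2\le EW_k^{2\gamma}\le\big(E\sqrt{W_k}\big)^{4\gamma}\le C(\sigma^2D)^{-\gamma}.
$$

Next apply Eq. (A3) given $\mathcal F_k$, with $\ell=\log D/(8\Lambda)$. Because $\sigma\le1$,

$$
E(f-h)^2\le C\sigma^{-1/2}D^{-1/8}+\frac{C}{\sigma\log D}\le\frac{C'}{\sigma\log D}.
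$$

We take the constant in $\varepsilon_1$ and $\varepsilon_2$ large enough to serve in both theorems. ∎

### 3. Proof of Proposition 1, first example

Take $B=1$, $n=K$, $\kappa=2$, $r=1/2$ and all $m_A=1/2$. Let the $q_A$ be independent and uniform on $[1/2,1/2+\sigma]$, with $\sigma=K^{-1/2}$. We work at fixed $q$, and all bounds are uniform in $q$. Define

$$
Y=K^{-1/2}\sum_{j\in X}(y_j-Ey_j),\qquad \Xi=E[Y\mid\xi].
$$

The traces are binary, so $E[\Xi\mid y]=c_0Y$, where $c_0=\mathrm{Var}\,\Xi/\mathrm{Var}\,Y$ is bounded away from zero.

The variable $(k_X+k_E-2k_I)/\sqrt K$ has bounded mean, variance of order one, and covariance with $Y$ bounded below by a positive constant. The central limit theorem gives $E[fY]\ge c_1>0$ for large $K$.

For a reduced neuron of depth $D$, the conditional mean of $Y$ given the inspected traces is a sum of at most $D$ martingale differences, each of variance at most $1/K$. So $|E[hY]|\le\sqrt{D/K}$. Since $E\,\Xi^2\le1$,

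$$
\big(E(\varphi-\varphi^h)^2\big)^{1/2}\ge E[(f-h)\Xi]=c_0E[(f-h)Y]\ge c_0\big(c_1-\sqrt{D/K}\big).
$$

This is bounded below for $D\le c_1^2K/4$. The choice $h=\Phi$ gives the bound on $S$. ∎

## Appendix C: Calculations for networks

We prove Theorem 3. Fix a non-degenerate pattern $x$ before drawing the wiring. Each of the $2N$ neurons is then an independent instance of the single neuron model, with a response function fixed by its population and its state in $x$.

Let $Z_i\in[0,1]$ be the summand in one of the bounds of the theorem. The $Z_i$ are independent. By Theorem 1, or by Theorem 2 for reduced neurons, $EZ_i\le\varepsilon$ for the corresponding $\varepsilon$. For $Z_i=U_i(x)$, this uses the law of total variance.

Put $\lambda=\log(1/\varepsilon)$. By convexity, $Ee^{\lambda Z_i}\le1+e^\lambda EZ_i\le2$. Markov's inequality gives

$$
P\Big(\frac1{2N}\sum_iZ_i>\frac{2\log M+2}{\lambda}\Big)\le4^NM^{-4N}e^{-4N}.
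$$

There are at most $M^{3N}$ patterns, so the probability that any of them violates this bound is at most $e^{-2N}$. The theorem follows from $2\log M+2\le5\log M$ and $2e^{-2N}\le e^{-N}$. ∎

## Appendix D: Calculations for neurons with active dendrites

### 1. Response of a single neuron

Let $\pi(u)$ be the probability of the event in Eq. (2) when the $k_A$ are independent binomial variables with parameters $(n,u_A)$. All estimates in this subsection are uniform for $u$ in compact subsets of $(0,1)^3$.

By strict convexity, Eq. (8) has a unique minimizer $v$, which is continuous in $u$. Each triple of counts has probability $\exp[-n\sum_AH(k_A/n\|u_A)+O(\log n)]$, and there are $(n+1)^3$ triples. It follows that $\pi=e^{-nJ+o(n)}$, and that $k_A/n\to v_A$ in probability conditionally on the event in Eq. (2). Differentiating the binomial weights gives

$$
u_A\frac{\partial\log\pi}{\partial u_A}=\frac{E[k_A-nu_A\mid\text{Eq. (2)}]}{1-u_A}=n\big(\beta_A+o(1)\big),\qquad\beta_A:=\frac{v_A-u_A}{1-u_A}.\tag{D1}
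$$

Differentiating Eq. (8) at its minimizer gives $u_A\,\partial J/\partial u_A=-\beta_A$.

A neuron with heterogeneity $z$ has parameters $u_A(1+z_A/n)$. By Eq. (D1), each of its branches crosses threshold with probability $\pi_z=\pi\,e^{\beta\cdot z+o(1)}$. Write $m=(m_E,m_I)$ and define

$$
\zeta(m)=\log(B\pi)=n\big(\alpha-J(m)\big)+o(n).
$$

Since $B\to\infty$,

$$
\Phi(z;m)=1-(1-\pi_z)^B=1-\exp\!\big(-e^{\zeta(m)+\beta\cdot z}\big)+o(1).\tag{D2}
$$

The gradient of $\zeta$ is $O(n)$, so changing $m$ by $o(1/n)$ changes $\Phi$ by $o(1)$.

### 2. Sign of the recurrent feedback

We claim that

$$
\beta_E+\beta_I<0\qquad\text{if } m_E=m_I\text{ and }J>0.\tag{D3}
$$

For $s\ge0$, define $v_A(s)$ by $\operatorname{logit}v_A(s)=\operatorname{logit}u_A+sw_A$, with $(w_X,w_E,w_I)=(1,1,-\kappa)$. The function $v_X+v_E-\kappa v_I$ increases with $s$. By the Lagrange conditions, the minimizer is $v(s_*)$, where $s_*>0$ is the zero of this function.

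For $0\le s\le s_*$ we therefore have $v_E<\kappa v_I$. We also have $v_E\ge v_I$, because $u_E=u_I$. Thus

$$
\frac{d}{ds}(v_E+v_I)=v_E(1-v_E)-\kappa v_I(1-v_I)<0 .
$$

This gives $v_E(s_*)+v_I(s_*)<2u_E$, which is Eq. (D3).

On the diagonal $m_E=m_I$, the function $J$ vanishes up to $m_X/(\kappa-1)<1$. By Eq. (D3), it increases strictly beyond that point. Hence $m^*$ exists and is unique.

### 3. Reduction to two population variables

We measure time in units of $\tau_S$ and set $m_-=\min(m_0,m^*)/2$. Patterns with $m_E,m_I\ge m_-$ are non-degenerate, with a constant $p$ independent of $n$. Also $\sigma^2K\to\infty$. By Theorem 3 with $M=2$, the wiring satisfies

$$
\frac1{2N}\sum_i\big|\varphi_i(x)-\Phi(z_i;m)\big|=o(1)\tag{D4}
$$

uniformly over these patterns, with probability tending to one.

Let $\bar\Phi(m)$ be the average of $\Phi(z;m)$ over $z$. The pair $m$ takes at most $(N+1)^2$ values. By Hoeffding's inequality and a union bound, the empirical average of $\Phi(z_i;m)$ in either population is $\bar\Phi(m)+o(1)$ for all of them, again with probability tending to one.

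Given the wiring and the initial state,

$$
m_A(t)=m_A(0)+\int_0^t\Big(\frac1N\sum_{i\in A}\varphi_i(x(s))-m_A(s)\Big)ds+\mathcal M_A(t),\qquad A=E,I,
$$

where $\mathcal M_A$ is a martingale with $E\mathcal M_A(T)^2\le T/N$. By Doob's inequality, $\sup_{t\le T}|\mathcal M_A|\le N^{-1/4}$ with probability tending to one. This is $o(1/n)$ because $N\ge e^{\alpha n}$.

We work on the intersection of these events. The function $\tilde m=m-\mathcal M$ is Lipschitz. Until $m_E$ or $m_I$ first drops below $m_-$, it satisfies

$$
\tilde m_A'=\bar\Phi(\tilde m)-\tilde m_A+o(1)\tag{D5}
$$

almost everywhere, with an error that is uniform in time.

### 4. Proof of Theorem 4

Subtracting the two equations (D5) shows that $\tilde m_E-\tilde m_I=o(1)$. Fix $\delta>0$. By Eq. (D2) and the monotonicity of $J$ on the diagonal, $\bar\Phi=1-o(1)$ when $\tilde m_E\le m^*-\delta$, and $\bar\Phi=o(1)$ when $\tilde m_E\ge m^*+\delta$.

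Since $\delta$ is arbitrary, both activities converge uniformly to a single path $\mu(t)$ starting at $m_0$. This path obeys $\mu'=1-\mu$ below $m^*$ and $\mu'=-\mu$ above it. It reaches $m^*$ at a finite time $t_0$ and stays there. In particular, the level $m_-$ is not reached before time $T$. This proves the first statement.

From now on, $\beta$ is evaluated at $(m^*,m^*)$. Define

$$
\Psi(\zeta)=\big\langle1-\exp(-e^{\zeta+\beta\cdot z})\big\rangle .
$$

This function increases strictly from 0 to 1, so there is a unique $\zeta^*$ with $\Psi(\zeta^*)=m^*$. On $[t_0,T]$, the function $\zeta(t)=\zeta(\tilde m(t))$ is $o(n)$, because $J(\tilde m)\to\alpha$. By Eqs. (D1), (D2) and (D5),

$$
\zeta'=\frac{n}{m^*}\Big[(\beta_E+\beta_I)\big(\Psi(\zeta)-m^*\big)+o(1)\Big].
$$

By Eq. (D3), whenever $|\zeta-\zeta^*|\ge\delta$, the variable $\zeta$ moves toward $\zeta^*$ at speed at least $c_\delta n$, for some $c_\delta>0$ and all large $n$. It therefore enters $[\zeta^*-\delta,\zeta^*+\delta]$ within a time $o(1)$ after $t_0$, and stays there. So $\zeta\to\zeta^*$ uniformly on $[t_1,T]$. Equations (D2) and (D4) now give

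$$
\sup_{t_1\le t\le T}\frac1{2N}\sum_i\big|\varphi_i(x(t))-F(z_i)\big|\to0\quad\text{in probability.}\tag{D6}
$$

To construct the coupling, attach an independent uniform mark in $[0,1]$ to every clock ring. Neuron $i$ spikes when the mark is below $\varphi_i(x(t^-))$. The comparison process keeps the rings whose marks are below $F(z_i)$. Given the wiring, the comparison processes are independent Poisson processes with the stated rates.

The expected number of disagreements per neuron is the expected integral, over $[t_1,T]$, of the population average in Eq. (D6). This average is bounded by 1, so the expectation tends to zero. ∎

### 5. Proof of Proposition 1, second example

Use the neuron of Eq. (7), with parameters as in Theorem 4, so that $\sigma$ is a constant multiple of $1/n$. By continuity, for large $n$ we can choose $m_E=m_I$ near $m^*$ such that $\zeta(m)=0$. By Eq. (D2), $\Phi$ is then bounded away from 0 and 1, so $\langle U\rangle\ge c$. Moreover, $\pi_z=O(1/B)$.

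Let a reduced neuron of depth $D$ see a whole branch whenever it inspects one of its sites. This can only reduce its best possible error. The probability that any inspected branch is above threshold is at most $D\pi_z=O(D/B)$. If none is, the conditional probability that $f=1$ is $\Phi+O(D/B)$, because the remaining branches are independent. Therefore

$$
E[(f-h)^2\mid q]\ge\Phi(1-\Phi)-O(D/B).
$$

This is bounded below for $D\le\sqrt B$, and $\sqrt B\ge e^{c/\sigma}$ for a small enough constant $c$. ∎
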